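# Which parameters will conditional Bayesian calibration update? Minimax screening of chained numerical models from a nested design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two numerical models are chained, the downstream parameters θ are calibrated conditionally on the upstream parameters λ. Baldé et al. screen θ beforehand with an integrated Hilbert–Schmidt independence criterion (HSIC), estimated from $m$ values of λ and $n$ prior runs for each value. This index does not say how far calibration would move a parameter. We ask how small a move the same design can detect, measuring the move by the mean squared kernel distance between the prior and posterior marginals. The posterior may be κ times denser than the prior, and we study the regime $n\le\kappa$, where the runs are too few to compute an individual posterior. Under the null hypothesis of a vanishing integrated HSIC, the minimax separation has order $\min\{1,\kappa^2/(n^2\sqrt m)\}$. An explicit test attains it, together with the exact asymptotic constant, which is set by the largest possible probability of a two-way tie for first place. Under the weaker null hypothesis that the parameter is not moved, the number of upstream draws must be exponential rather than quartic in $\kappa/n$, and no number suffices if $n\ll\sqrt\kappa$. We find the exact exponent of the separation in this second problem.

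**Mathematics Subject Classification.** 62G10, 62C20, 62F15, 65C05.

**Keywords and phrases:** Bayesian calibration, chained numerical models, screening, nested Monte Carlo, minimax testing.

## 1. Introduction

Multiphysics simulators are often assembled by feeding the output of one numerical model into another. Once the upstream parameters λ have been calibrated, the downstream parameters θ can be calibrated separately for each plausible λ. This is expensive, so the components of θ are screened first.

Baldé, Sarazin, Marrel, Damblin and Bouloré [1] proposed to do this with an index $\mathscr H_j$: the HSIC between $\Theta_j$ and an output of interest, averaged over λ. They estimate it, and test whether it vanishes, from a nested Monte Carlo design. In their Approach C, the output is the least-squares criterion, chosen for its link with the likelihood. Their guarantees concern the index. The costly error in screening, however, is to discard a parameter that calibration would have updated.

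This paper determines how well that error can be controlled from the nested design. The obstacle is that each λ has its own unknown evidence, as in the computation of cut posteriors [2]. Three lines of work are close to this question.

- **Kernel and conditional independence tests.** Minimax rates are known for HSIC tests and estimators [3, 4], and for conditional independence tests with sparsely filled strata [5]. They measure dependence under the sampling law, which here is the prior. A posterior can be determined by a region of very small prior mass.
- **Importance sampling.** The sample size needed for one posterior or one evidence is well understood [6–8]. If the density ratio is bounded by κ, it has order κ in the worst case. We work below this threshold.
- **Nested expectations.** Bias reduction improves nested importance sampling when the inner sample can be enlarged, possibly by a random amount [9]. Here the design is given.

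To our knowledge, the testing problems below have not been studied. Section 2 formulates them. Section 3 gives the procedures and their optimality, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Posterior displacement in conditional calibration

### 2.1. Framework

Let $\Theta\sim P$ have independent components with laws $P_j$, and let Λ be independent of Θ. Given experimental data $\boldsymbol z$ and chained outputs $\boldsymbol Y(\theta,\lambda)$, the least-squares criterion, the likelihood, the evidence and the conditional posterior are
$$L=(\boldsymbol z-\boldsymbol Y)^t\boldsymbol\Sigma_\epsilon^{-1}(\boldsymbol z-\boldsymbol Y),\quad \mathcal L=e^{-L/2},\quad Z(\lambda)=\mathbb E\,\mathcal L(\Theta,\lambda),\quad \pi_\lambda(d\theta)=\frac{\mathcal L(\theta,\lambda)}{Z(\lambda)}P(d\theta).$$
The simulator is a black box, so a *model* is any measurable function $\mathcal L$ with values in $(0,1]$. We write $\mathcal M_\kappa$ for the models satisfying $\mathcal L(\theta,\lambda)\le\kappa Z(\lambda)$ almost everywhere.

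The data follow Strategy (S1) of [1]. There are $m$ independent blocks. Each contains one draw of Λ, $n$ fresh draws of Θ, and the $n$ corresponding likelihood values. **Throughout, $2\le n\le\kappa$.** This regime is easily reached. If calibration shrinks the ranges of four uniform parameters by a factor of four each, then $\kappa\ge256$, while the case study in [1] has $n=200$.

We fix the index $j$ and a kernel $K$ for $\Theta_j$.

**Assumption 2.1.** The laws of Λ, of $\Theta_j$ and of some other component $\Theta_{j'}$ have no atoms. Moreover, $K(t,t')=\int\cos(\omega(t-t'))\varsigma(\omega)\,d\omega$ for an everywhere positive probability density ς.

Gaussian and Matérn kernels qualify. With independent $\Theta_j,\Theta_j'\sim P_j$, define
$$\widetilde K(t,t')=K(t,t')-\mathbb EK(t,\Theta_j)-\mathbb EK(\Theta_j,t')+\mathbb EK(\Theta_j,\Theta_j'),\qquad \sigma^2=\mathbb E\,\widetilde K(\Theta_j,\Theta_j')^2 .$$
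Both are known without running the simulator. One has $|\widetilde K|\le4$ and $\sigma>0$.

### 2.2. A posterior-based sensitivity measure

For a law $Q$ on the parameter space, the squared maximum mean discrepancy between its $j$-th marginal and $P_j$ is
$$D(Q)=\iint\widetilde K(\theta_j,\theta_j')\,Q(d\theta)Q(d\theta')\in[0,4].$$
We define the *posterior displacement* of $\Theta_j$ by
$$\mathscr D_j=\mathbb E\,D(\pi_\Lambda).$$
It vanishes exactly when calibration leaves the marginal of $\Theta_j$ unchanged for almost every λ.

With characteristic kernels, the index $\mathscr H_j$ of Approach C vanishes exactly when $\Theta_j$ is independent of $L(\Theta,\lambda)$ for almost every λ. Hence $\mathscr H_j=0$ implies $\mathscr D_j=0$.

**Remark 2.2.** This conditional independence is strictly stronger than independence of $\Theta_j$ and $L(\Theta,\Lambda)$, although [1, Prop. 4.1] states that they are equivalent. A counterexample is $L=1+\cos(2\pi(\Theta_j+\Lambda))$ with both variables uniform on $[0,1]$. We only use the conditional form.

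**Remark 2.3.** A small $\mathscr H_j$ does not imply a small $\mathscr D_j$. Take uniform priors on $[0,1]$ and $L=\Theta_1^2+t(\Theta_2-\frac12)_+^2$. This model belongs to $\mathcal M_4$, and $\mathscr D_1>0$ does not depend on $t>0$. A Gaussian output kernel with the median bandwidth is unaffected by rescaling $L$. Since $L/t$ converges uniformly to a function of $\Theta_2$ whose median bandwidth is positive, $\mathscr H_1\to0$ as $t\to\infty$.

### 2.3. Problem formulation

There are two natural null hypotheses:
$$(\mathrm H_0):\ \mathscr H_j=0\qquad\text{and}\qquad(\mathrm H_0'):\ \mathscr D_j=0 .$$
Fix $\alpha,\beta\in(0,\frac12)$. The *minimax separation* $\rho_{\rm ind}$ is the infimum of the $\rho>0$ for which some test, possibly randomized, rejects

- with probability at most α for every model in $\mathcal M_\kappa$ satisfying $(\mathrm H_0)$;
- with probability at least $1-\beta$ for every model in $\mathcal M_\kappa$ with $\mathscr D_j\ge\rho$.

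Replacing $(\mathrm H_0)$ by $(\mathrm H_0')$ defines $\rho_{\rm disp}$. Both separations are at most 4. Below, $c$ and $C$ denote positive constants depending only on $\alpha,\beta,K,P_j$. We write Φ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. Optimal screening from nested simulation data

### 3.1. Testing independence against displacement

Consider one block, with runs $\Theta^{(l)}$ and likelihoods $\mathcal L_l$. For a parameter $\gamma\ge1$, put
$$w_{ll'}=\frac{\mathcal L_l\,\mathcal L_{l'}}{\max\big(\mathcal L_l,\ \mathcal L_{l'},\ \gamma\sum_{i\ne l,l'}\mathcal L_i\big)^2},\qquad S=\sum_{l<l'}w_{ll'}\,\widetilde K\big(\Theta_j^{(l)},\Theta_j^{(l')}\big).\tag{3.1}$$
These weights are a clipped, pairwise relative of the leave-one-out importance weights of [10].

Let $T$ be the average of $S$ over the $m$ blocks. Let $t_\alpha$ be the $(1-\alpha)$-quantile of this average when the weights are frozen and all values of $\Theta_j$ are redrawn independently from $P_j$. **The test rejects when $T>t_\alpha$.** This calibration is a conditional randomization test in the sense of [11], and it requires no new simulation.

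Define
$$p_\star=\max_{y>0}\frac{y^2}{2(e^y-1)}\approx0.324,\qquad\text{attained at } y_\star\approx1.594 .$$

**Proposition 3.1.** *The test has level at most α for every model satisfying $(\mathrm H_0)$. Moreover:*

*(i) For all $m\ge1$ and $2\le n\le\kappa$,*
$$c\min\Big(1,\frac{\kappa^2}{n^2\sqrt m}\Big)\le\rho_{\rm ind}\le C\min\Big(1,\frac{\kappa^2}{n^2\sqrt m}\Big).$$
*The upper bound is attained with $\gamma=1$, without knowledge of κ.*

*(ii) If $n\to\infty$ and $\kappa/m^{1/4}\ll n\ll\kappa$, then*
$$\rho_{\rm ind}=(1+o(1))\;2\sqrt{p_\star}\;\sigma\,(z_\alpha+z_\beta)\,\frac{\kappa^2}{n^2\sqrt m}.\tag{3.2}$$
*The test attains (3.2) whenever $1\ll\gamma\ll\kappa/n$.*

The proof is in Appendix B. Its starting point is that the mean of $S$ in a block is a positive mixture of displacements of truncated posteriors. No block can therefore cancel the signal of another, however their evidences compare.

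The constant has a simple interpretation. In the hardest models, a displaced block becomes visible when two of its runs fall in the posterior region, which has probability about $n^2/(2\kappa^2)$. These runs then fit the data about equally well, and far better than the others. An undisplaced block with a more diffuse posterior can show the same pattern, with probability up to $p_\star$. Without the evidence, the two situations cannot be told apart.

**Remark 3.2.** For a fixed budget $mn$, the rate $\kappa^2/(n^2\sqrt m)$ decreases like $n^{-3/2}$. The allocation $n\gg m$ is regarded in [1, Rem. 5.1] as suboptimal for estimating $\mathscr H_j$. For detecting displacement, increasing $n$ is the right choice throughout the range $n\le\kappa$.

**Remark 3.3.** Fresh inner samples are essential. Under Strategy (S2) of [1], the same $n$ points serve every block. Compare the model $\mathcal L\equiv\tau$ with the model obtained by raising $\mathcal L$ to 1 on a set $\{\theta_j\in B,\theta_{j'}\in B'\}$ of prior mass $1/\kappa$, where $P_j(B)=\frac12$. For small τ, the second model has $\mathscr D_j\ge c$. Yet the two models give identical data with probability at least $1-n/\kappa$, for every $m$.

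### 3.2. Testing the absence of displacement

The previous test may retain a parameter that affects the likelihood although its marginal is not moved. To control this error too, one must test $(\mathrm H_0')$. Define
$$d=\inf_{t>0}\frac{\frac12\log m+n\log\cosh t}{t},\qquad \xi=\frac{2d}{\sqrt\kappa}.\tag{3.3}$$
Since $c\min(t,t^2)\le\log\cosh t\le\min(t,t^2/2)$, we have
$$c\min\big(n,\sqrt{n\log m}\big)\le d\le\min\big(n,\sqrt{n\log m}\big).\tag{3.4}$$

**Proposition 3.4.** *For all $m\ge1$ and $2\le n\le\kappa$,*
$$c\,e^{-\xi}\le\rho_{\rm disp}\le C(1+\xi)^2e^{-\xi}.$$
*The upper bound also holds for the root mean square error of an explicit estimator of $\mathscr D_j$, uniformly over $\mathcal M_\kappa$. In particular, $\rho_{\rm disp}\to0$ if and only if $n\gg\max(\sqrt\kappa,\ \kappa/\log m)$.*

The proof is in Appendix C. The estimator, which depends on κ, ranks the runs by the random keys of priority sampling [12]. It then uses signed weights to cancel the contribution of the truncated posteriors. The use of Chebyshev polynomials to extrapolate to unseen regions is borrowed from Wu and Yang [13]. The lower bound combines duality with complex interpolation, following the method of [14].

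**Remark 3.5.** Both results reflect the cost of the unknown evidence. If $Z(\lambda)$ were known, the U-statistic with kernel $\mathcal L_l\mathcal L_{l'}\widetilde K/Z^2$ would be unbiased for $\mathscr D_j$. Its variance would be $O(\kappa^2/n^2)$ per block, since $\mathbb E\mathcal L^2\le\kappa Z^2$. Either hypothesis could then be tested at separation $O(\kappa/(n\sqrt m))$.

### 3.3. Summary of contributions

Table 1 compares the two problems. They have the same data and the same alternative, and differ only in the null hypothesis.

**Table 1.** Smallest detectable displacement for $2\le n\le\kappa$.

| Null hypothesis | Minimax separation | It tends to zero if and only if |
|---|---|---|
| $\mathscr H_j=0$ | order $\min\{1,\kappa^2/(n^2\sqrt m)\}$, with the constant in (3.2) | $n\gg\kappa/m^{1/4}$ |
| $\mathscr D_j=0$ | $e^{-\xi}$, up to a factor of order $(1+\xi)^2$ | $n\gg\max(\sqrt\kappa,\kappa/\log m)$ |

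## 4. Conclusions and perspectives

A nested design can show that calibration will update a parameter even when almost none of its blocks reaches the posterior region. The independence hypothesis of [1] makes this possible with polynomially many upstream draws, and the weights (3.1) use these draws optimally.

The factor $(1+\xi)^2$ in Proposition 3.4 remains open, as does the range $n>\kappa$. Our lower bounds assume no regularity of the simulator, so smoothness could lower the thresholds. We have not assessed the procedures numerically.

## Appendix A. Preliminaries

In all proofs, $a=1/\kappa\le\frac12$ and $x=n/\kappa\le1$.

### A.1 Truncated posteriors

Fix λ. For $s>0$, define a number $f(s)$ and, when $f(s)>0$, a probability measure $\pi^s$ by
$$\mathcal L\,\mathbf 1_{\{s\mathcal L<1\}}\,P(d\theta)=f(s)\,\pi^s(d\theta).$$
The function $f$ is non-increasing. For a model in $\mathcal M_\kappa$,
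$$f(s)=Z\quad\text{and}\quad\pi^s=\pi_\lambda\qquad\text{for } s<a/Z.\tag{A.1}$$

### A.2 Two binomial estimates

**Lemma A.1.** *Among $n$ i.i.d. integer-valued variables, the maximum is attained exactly twice with probability at most $p_\star+o(1)$ as $n\to\infty$, uniformly in their law.*

*Proof.* Condition on the maximum being $i$, and let $q=\mathbb P(X=i\mid X\le i)$. The conditional probability is
$$p_n(q)=\binom n2\frac{q^2(1-q)^{n-2}}{1-(1-q)^n}.$$
It vanishes at $q=1$ if $n\ge3$. Otherwise, writing $1-q=e^{-y/n}$ gives
$$p_n(q)=\binom n2\frac{(e^{y/n}-1)^2}{e^y-1}\le\frac{y^2e^{2y/n}}{2(e^y-1)}.$$
The supremum of the right side over $y>0$ tends to $p_\star$. □

The sequence $s_r=r^re^{-r}/r!$ decreases. Stirling's inequality therefore gives, for $0\le r\le N$,
$$\mathbb P\big(\mathrm{Bin}(N,r/N)=r\big)=\frac{s_rs_{N-r}}{s_N}\ge s_r\ge\frac1{e\sqrt{r+1}}.\tag{A.2}$$

### A.3 From hidden variables to deterministic models

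Lower bounds are easier to describe in an *ideal experiment*. There, each block draws a hidden type $t$ from a law Π on a standard Borel space. Each run reports $\Theta_j$ and a likelihood $\varphi_t(\Theta_j,V)\in(0,1]$, where $V$ is a fresh hidden uniform variable. Membership in $\mathcal M_\kappa$, the two hypotheses and $\mathscr D_j$ are defined as before, with $t$ in place of λ and $(\Theta_j,V)$ in place of Θ.

**Lemma A.2.** *Any guarantees of level and power that a test achieves over $\mathcal M_\kappa$ are also achieved by some test over the corresponding ideal experiments.*

*Proof.* By Assumption 2.1, Λ and $\Theta_{j'}$ can be mapped measurably to uniform variables. Compose each map with an independent copy of the random map
$$v\mapsto Nv+U_{\lfloor Nv\rfloor}\pmod 1,$$
where the $U_i$ are i.i.d. uniform. Use the first result to generate $t\sim\Pi$, and use the second as $V$.

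Each realization of these maps preserves Lebesgue measure. It therefore defines a deterministic model with the same density bound, the same status under both hypotheses, and the same $\mathscr D_j$ as the ideal experiment.

With probability at least $1-2(mn)^2/N$, no two arguments of the same map share a value of $\lfloor Nv\rfloor$. Given such inputs, all the images are i.i.d. uniform. Thus, as $N\to\infty$, the averaged law of the design converges in total variation to that of the ideal experiment with independent values of Λ and $\Theta_{-j}$ appended. Apply the original test to these completed data. □

We also use Le Cam's bound. If two block laws satisfy $\chi^2(\mathbb P_1\|\mathbb P_0)\le\delta/m$, their $m$-fold products are at total variation distance at most $\frac12\sqrt{e^\delta-1}$. For small δ, no test between them has level α and power $1-\beta$.

## Appendix B. Proof of Proposition 3.1

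Under $(\mathrm H_0)$, the values of $\Theta_j$ are i.i.d. with law $P_j$ conditionally on all the likelihoods. This proves the statement about the level.

### B.1 Properties of the weights

*Mean.* Put $\Sigma_{ll'}=\sum_{i\ne l,l'}\mathcal L_i$. Then
$$w_{ll'}=\int_0^\infty2s\,\mathcal L_l\mathbf 1_{\{s\mathcal L_l<1\}}\,\mathcal L_{l'}\mathbf 1_{\{s\mathcal L_{l'}<1\}}\,\mathbf 1_{\{\gamma s\Sigma_{ll'}<1\}}\,ds .$$
Given λ, run $l$, run $l'$ and $\Sigma_{ll'}$ are independent. Hence, for bounded ψ,
$$\mathbb E\Big[\sum_{l<l'}w_{ll'}\psi(\Theta^{(l)},\Theta^{(l')})\,\Big|\,\lambda\Big]=\int(\pi^s\otimes\pi^s)(\psi)\,M_\lambda(ds),\tag{B.1}$$
where
$$M_\lambda(ds)=n(n-1)\,s f(s)^2\,\mathbb P(\gamma s\Sigma_{12}<1\mid\lambda)\,ds .$$
Take $\psi=\widetilde K$. The integrand becomes $D(\pi^s)\ge0$, so we may keep only the range $s<a/Z$. By (A.1), Markov's inequality and the substitution $b=sZ$,
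$$\mathbb ES\ge\mathscr D_j\,n(n-1)\int_0^ab(1-\gamma nb)\,db=\mathscr D_j\binom n2a^2\Big(1-\frac{2\gamma x}3\Big).\tag{B.2}$$

*Total weight.* Let $W=\sum_{l<l'}w_{ll'}$, and relabel the runs so that $\mathcal L_1\ge\mathcal L_2\ge\cdots$.

For $l\ge3$, we have $w_{1l}\le\mathcal L_l/(\gamma\Sigma_{1l})$ and $\Sigma_{1l}\ge\frac12\sum_{i\ge2}\mathcal L_i$. These pairs contribute at most $2/\gamma$. For $l,l'\ge2$, we have $\Sigma_{ll'}\ge\frac13\sum_i\mathcal L_i$. These pairs contribute at most $9/(2\gamma^2)$. Consequently,
$$W\le w_{12}+7/\gamma\le1+7/\gamma.\tag{B.3}$$

*Expected total weight.* We claim that, uniformly over all models,
$$\mathbb EW\le p_\star+o(1)\qquad\text{as } n,\gamma\to\infty.\tag{B.4}$$
Put $\eta=1/\log\gamma$. Since $w_{12}\le\min\{\mathcal L_2/\mathcal L_1,\ \mathcal L_2/(\gamma\mathcal L_3)\}$, the event $w_{12}>\eta$ implies
$$\log(\mathcal L_1/\mathcal L_2)<\log(1/\eta),\qquad\log(\mathcal L_2/\mathcal L_3)>\log(\gamma\eta).$$
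Round the log-likelihoods down to a uniformly shifted grid of mesh $\log(\gamma\eta)$. On this event, the rounded maximum is attained exactly twice with conditional probability at least
$$1-\log(1/\eta)/\log(\gamma\eta)=1-o(1).$$
Given λ and the shift, the rounded values are i.i.d. in their original order. Lemma A.1 therefore gives $\mathbb P(w_{12}>\eta)\le p_\star+o(1)$. Together with (B.3), this proves (B.4).

### B.2 Upper bounds

For $\gamma=1$, (B.2) and (B.3) give $\mathbb ES\ge x^2\mathscr D_j/12$ and $|S|\le32$. The redrawn block statistics are independent, centered and also bounded by 32. By Hoeffding's inequality, $t_\alpha\le C/\sqrt m$, and $T>\mathbb ES-C/\sqrt m$ with probability at least $1-\beta$. This proves the upper bound in (i).

For (ii), put $v=\sigma^2p_\star$ and
$$\rho_0=\frac{2(z_\alpha+z_\beta)\sqrt v}{x^2\sqrt m}.$$
We use the following fact. If $Y_1,\dots,Y_m$ are independent, centered and uniformly bounded, with average variance at most $v+o(1)$, then for each $t>0$
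$$\mathbb P\Big(\sum_kY_k\ge t\sqrt{mv}\Big)\le1-\Phi(t)+o(1).\tag{B.5}$$
Along subsequences, this follows from Lindeberg's theorem, or from Chebyshev's inequality if the average variance tends to zero.

Fix $\delta>0$ and take any sequence of models in $\mathcal M_\kappa$ with $\mathscr D_j\ge(1+\delta)\rho_0$. By (B.2),
$$\sqrt m\,\mathbb ES\ge(1+\delta-o(1))(z_\alpha+z_\beta)\sqrt v.\tag{B.6}$$
After redrawing, the terms of $S$ are uncorrelated, so its conditional variance is $\sigma^2\sum w_{ll'}^2\le\sigma^2W$. By (B.4), the law of large numbers and (B.5),
$$\sqrt m\,t_\alpha\le z_\alpha\sqrt v+o_{\mathbb P}(1).\tag{B.7}$$
Along any subsequence where $\mathbb ES$ stays away from zero, the power tends to one. We may thus assume that $\mathbb ES\to0$.

It remains to bound the variance of $S$. In terms of characteristic functions, $D(Q)=\int|\widehat Q_j-\widehat P_j|^2\varsigma$. If $D(Q)\to0$, then $\widehat Q_j\to\widehat P_j$ almost everywhere along subsequences, so $Q_j\to P_j$ weakly. Since $\widetilde K$ is bounded and continuous, for each $\eta>0$ there is $C_\eta$ such that
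$$(Q\otimes Q)(\widetilde K^2)\le\sigma^2+\eta+C_\eta D(Q)\qquad\text{for all }Q.$$
By Cauchy–Schwarz, $S^2\le W\sum w_{ll'}\widetilde K^2$. Applying (B.3), and then (B.1) with $\psi=\widetilde K^2$, $1$ and $\widetilde K$, gives
$$\mathbb ES^2\le(1+7/\gamma)\big((\sigma^2+\eta)\,\mathbb EW+C_\eta\,\mathbb ES\big).$$
Hence $\mathbb ES^2\le v+o(1)$. Now (B.5), applied to the variables $\mathbb ES-S$, together with (B.6) and (B.7), gives $\limsup\mathbb P(T\le t_\alpha)<\beta$. The sequence of models was arbitrary, so $\rho_{\rm ind}\le(1+\delta)\rho_0$ eventually.

### B.3 Lower bounds

*Construction.* Draw ω with density ς and φ uniformly on $[0,2\pi]$. Form the centered random Fourier feature [15]
$$u(t)=\tfrac12\big(\cos(\omega t+\phi)-\mathbb E_{\Theta_j}\cos(\omega\Theta_j+\phi)\big).$$
Then $|u|\le1$, $\int u\,dP_j=0$ and $\mathbb E[u(t)u(t')]=\widetilde K(t,t')/8$. Moreover, $u$ and $-u$ have the same law.

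Put $q=y_\star/n$ and $\vartheta=(1-q)^n\in[0.04,0.21]$. Let $\mathcal G$ be the geometric law $q(1-q)^{i-1}$, $i\ge1$. Each run receives an integer level $X$ and the likelihood $\tau^X$, where $0<\tau<1$. For a number $\varpi\le\frac12$, there are two kinds of block.

- **Ordinary block, with probability $1-\varpi$.** The levels have law $\mathcal G$ and are independent of $\Theta_j$. Call this block law $\mathbb Q$.
- **Special block, with probability $\varpi$.** Draw $u$ and an independent integer $I\ge1$ with $\mathbb P(I=i)=(1-\vartheta)\vartheta^{i-1}$. A run has level $I$ with probability $a(1+u(\Theta_j))$. Otherwise, its level is $I$ plus an independent draw from $\mathcal G$.

Call the resulting block law $\mathbb P_1$. Replacing $u$ by zero defines $\mathbb P_0$, which satisfies $(\mathrm H_0)$. In every type of block, the smallest possible level has probability at least $a$, so both experiments belong to $\mathcal M_\kappa$.

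In a special block, the posterior marginal has density $1+c_\tau u$ with respect to $P_j$. Here $c_\tau$ does not depend on $(I,u)$ and tends to 1 as $\tau\to0$. Thus, under $\mathbb P_1$,
$$\mathscr D_j=c_\tau^2\,\varpi\sigma^2/8.\tag{B.8}$$
The law of the levels does not depend on τ, so τ may be taken arbitrarily small.

*Likelihood ratio.* Write $\mathbb P_1-\mathbb P_0=\varpi H\cdot\mathbb Q$. Let $i$ be the smallest observed level, $R$ the set of runs attaining it, and $r=|R|$. Put $a'=a/(1-a)$, $u_l=u(\Theta_j^{(l)})$, and
$$A_r=(1-\vartheta)\Big(\frac aq\Big)^r\Big(\frac{1-a}{1-q}\Big)^{n-r},\qquad V_R=\mathbb E_u\Big[\prod_{l\in R}(1+u_l)\prod_{l\notin R}(1-a'u_l)\Big]-1 .$$
The value $I=i$ contributes $A_rV_R$ to $H$, and each value $I<i$ contributes $A_0V_\emptyset$. Therefore
$$H=A_rV_R+(i-1)A_0V_\emptyset,\qquad A_r\le Cx^r.$$

Expand $V_R$ over subsets $E$ of runs. Only nonempty subsets of even size remain. Their terms are orthogonal in $L^2(P_j^{\otimes n})$ and bounded by $(a')^{|E\setminus R|}$. Since $n(a')^2\le4x^2/n\le2$, we obtain:

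- $\|V_\emptyset\|_2\le Cx^2/n$;
- $\|V_R\|_2\le Cx/\sqrt n$ if $r=1$;
- $\|V_R-\widetilde K_R/8\|_2\le Cx/\sqrt n$ if $r=2$, where $\widetilde K_R$ is $\widetilde K$ evaluated at the two runs of $R$;
- $\|V_R\|_2^2\le C2^r$ for every $r$.

Under $\mathbb Q$, the levels are independent of the values of $\Theta_j$. The variable $i$ is geometric with parameter $1-\vartheta$, and $r$ is $\mathrm{Bin}(n,q)$ conditioned to be positive. So $\mathbb E\,i^2$ and $\mathbb E\,2^r$ are bounded, and
$$\big\|H-\tfrac18A_2\widetilde K_R\mathbf 1_{\{r=2\}}\big\|_{L^2(\mathbb Q)}\le Cx^2\big(x+n^{-1/2}\big).\tag{B.9}$$
Finally, $\mathbb P_0\ge(1-\varpi)\mathbb Q$ implies
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le\frac{\varpi^2}{1-\varpi}\|H\|^2_{L^2(\mathbb Q)}.\tag{B.10}$$

*Conclusion for (i).* The right side of (B.10) is at most $C\varpi^2x^4$. Choose $\varpi=c\min\{1,1/(x^2\sqrt m)\}$ with $c$ small. Le Cam's bound, (B.8) and Lemma A.2 give the result.

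*Conclusion for (ii).* We have $\mathbb Q(r=2)=p_n(q)\to p_\star$ and
$$A_2=\binom n2\frac{a^2(1-a)^{n-2}}{p_n(q)}\sim\frac{x^2}{2p_\star}.$$
By (B.9), $\|H\|^2\sim x^4\sigma^2/(256p_\star)$. Fix $\delta\in(0,1)$ and take $\varpi=8(1-\delta)\rho_0/\sigma^2$, which tends to zero. Let $\zeta=d\mathbb P_1/d\mathbb P_0-1$. By (B.10), along subsequences,
$$m\,\mathbb E_0\zeta^2\to t^2\qquad\text{with } 0\le t\le(1-\delta)(z_\alpha+z_\beta).$$
By (B.9) and $d\mathbb Q/d\mathbb P_0\le2$, ζ is the sum of a uniformly $O(m^{-1/2})$ term and a term that is $o(m^{-1/2})$ in $L^2(\mathbb P_0)$. Lindeberg's condition follows. The log-likelihood ratio $\sum_k\log(1+\zeta_k)$ thus converges under the null to $\mathcal N(-t^2/2,t^2)$.

By the Neyman–Pearson lemma and Le Cam's third lemma, every level-α test has power at most $\Phi(t-z_\alpha)+o(1)$, and $\Phi(t-z_\alpha)<1-\beta$. With (B.8) and Lemma A.2, this gives $\rho_{\rm ind}\ge(1-\delta)\rho_0$ eventually. □

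## Appendix C. Proof of Proposition 3.4

Write $\ell=\frac12\log m$ and $\mathcal B_N[h](b)=\sum_{r=0}^Nh_r\binom Nrb^r(1-b)^{N-r}$.

### C.1 A family of estimators

Within a block, draw independent uniform variables $U_l$ and form the keys $E_l=U_l/\mathcal L_l$. Let $N_l$ be the number of keys smaller than $E_l$. For $h=(h_0,\dots,h_{n-2})$, set
$$S^h=\sum_{l,l':\,E_{l'}<E_l}h_{N_l-1}\,\mathbf 1_{\{E_l\mathcal L_{l'}<1\}}\,\widetilde K\big(\Theta_j^{(l)},\Theta_j^{(l')}\big).$$
Clearly $|S^h|\le4\sum_r(r+1)|h_r|$.

Given λ, a run and its key have joint law $f(s)\pi^s(d\theta)\,ds$. Let $F$ be the distribution function of a key. Given $E_l=s$, run $l'$ lies in $d\theta$ and satisfies both $E_{l'}<s$ and $s\mathcal L_{l'}<1$ with probability $sf(s)\pi^s(d\theta)$. The number of remaining keys below $s$ is an independent $\mathrm{Bin}(n-2,F(s))$ variable. Hence, with $g(b)=n(n-1)\,b\,\mathcal B_{n-2}[h](b)$,
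$$\mathbb E[S^h\mid\lambda]=\int g(F(s))\,\frac{sf(s)}{F(s)}\,D(\pi^s)\,dF(s).$$
Since $f$ is non-increasing, $sf(s)\le F(s)$. When $F(s)<a$, (A.1) gives equality and $\pi^s=\pi_\lambda$. So if $\int_0^ag=1$, the average of $S^h$ over the blocks estimates $\mathscr D_j$ with root mean square error at most
$$4\int_a^1|g|+\frac4{\sqrt m}\sum_r(r+1)|h_r|.\tag{C.1}$$

### C.2 Choice of the coefficients

If $\xi<24$, the zero estimator suffices. Otherwise put $\varepsilon=1/\xi$ and $N=\lceil(1-\varepsilon)n\rceil$. By (3.4),
$$n\ge\xi^2/4,\qquad a\le4/\xi^2,\qquad\xi^2\le8\ell x.$$
In particular $\varepsilon n\ge6$, so $N\le(1-\varepsilon/2)(n-2)$.

Let $k=\lceil\sqrt\kappa\rceil$, and define a polynomial $J$ of degree $3(k-1)$ by
$$J(\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^6.$$
On $(0,1]$ we have $0\le J(b)\le(a/b)^3$. On $[0,a]$ we have $J\ge(2/\pi)^6$, since $k\arcsin\sqrt a\le\pi/2$.

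Let $d_1=\lfloor(1-\varepsilon)d-3\sqrt\kappa\rfloor$, so that $2d_1\sqrt a\ge\xi-9$. With $\mathsf T_{d_1}$ the Chebyshev polynomial of degree $d_1$, define
$$G(b)=J(b)\,\mathsf T_{d_1}\Big(\frac{1+a-2b}{1-a}\Big),\qquad g(b)=\frac{b(1-b)^{n-2-N}G(b)}{A},$$
where $A$ is chosen so that $\int_0^ag=1$. As $\deg G\le(1-\varepsilon)d\le N$, we can write $G=\mathcal B_N[(G_r)]$. The function $g$ then corresponds to
$$h_r=\frac{G_r}{n(n-1)A}\cdot\frac{\binom Nr}{\binom{n-2}r}\quad(r\le N),\qquad h_r=0\quad(r>N).$$

*Bias.* The polynomial $G$ is non-negative on $[0,a]$. For $b\le\varepsilon a$, its Chebyshev factor is at least
$$\cosh\big(2d_1\operatorname{arsinh}\sqrt{(1-\varepsilon)a}\,\big)\ge\tfrac12e^{(\xi-9)(1-2\varepsilon)}\ge\tfrac12e^{\xi-11}.$$
Also $(1-b)^{n-2}\ge1/e$ on $[0,a]$. Thus $A\ge c\,\varepsilon^2a^2e^\xi$. On $[a,1]$ we have $|G|\le(a/b)^3$, so
$$\int_a^1|g|\le a^2/A\le C\xi^2e^{-\xi}.$$

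*Size of the coefficients.* Bernstein's lemma states that a polynomial of degree at most $d'$ bounded by 1 on $[a,1]$ is bounded by $e^{d't}$ at $b\in\mathbb C$, where $t\ge0$ is defined by
$$\cosh t=\frac{|b-a|+|1-b|}{1-a}.$$
This quantity is at most $\frac{1+a}{1-a}(|b|+|1-b|)$, and $\big(\frac{1+a}{1-a}\big)^n\le9$. By (3.3), $(1-\varepsilon)dt\le(1-\varepsilon)\ell+N\log\cosh t$. Therefore
$$|G(b)|\le9e^{(1-\varepsilon)\ell}\big(|b|+|1-b|\big)^N .$$
Substituting $b=\zeta/(1+\zeta)$ gives
$$\Big|\sum_rG_r\binom Nr\zeta^r\Big|\le9e^{(1-\varepsilon)\ell}(1+|\zeta|)^N.$$
Cauchy's inequality, optimized over the radius using (A.2), yields $|G_r|\le Ce^{(1-\varepsilon)\ell}\sqrt{r+1}$. Since $\binom Nr/\binom{n-2}r\le(1-\varepsilon/2)^r$,
$$\frac1{\sqrt m}\sum_r(r+1)|h_r|\le C\xi^2e^{-\xi}\cdot\xi^{5/2}x^{-2}e^{-\ell/\xi}.$$
The last factor is at most $(\xi/x)^{5/2}e^{-\xi/(8x)}$, which is bounded.

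Hence (C.1) is at most $C\xi^2e^{-\xi}$. Thresholding the estimator and applying Chebyshev's inequality gives the upper bound on $\rho_{\rm disp}$.

### C.3 An extrapolation inequality

Let $\Pi_*$ be the probability measure with mass proportional to $r^{-3/2}$ at $r/n$, for $1\le r\le n$. It is supported in $[a,1]$. Put $\mu=\int\mathrm{Bin}(n,b)\,\Pi_*(db)$. By (A.2) and $(1-1/n)^n\ge\frac14$, we have $\mu_r\ge1/(16(r+1)^2)$ for $0\le r\le n$.

**Lemma C.1.** *There is an absolute constant $C_0$ such that $|h_0|\le C_0e^\xi$ whenever $|\mathcal B_n[h]|\le1$ on $[a,1]$ and $\sum_r\mu_rh_r^2\le m$.*

*Proof.* We have $|h_r|\le4\sqrt m\,(r+1)$. For complex $b$, writing $s=|b|+|1-b|$, it follows that
$$|\mathcal B_n[h](b)|\le4\sqrt m\,\big(s^n+n|b|s^{n-1}\big).$$
For $0<|\zeta|\le1$, define the holomorphic functions
$$b(\zeta)=a-(1-a)\frac{(1-\zeta)^2}{4\zeta},\qquad\Psi(\zeta)=\frac{\mathcal B_n[h](b(\zeta))}{\big(1+\sqrt n\,(1-\zeta)\big)^2}.$$
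The denominator of Ψ has modulus at least $1+n|1-\zeta|^2$. On the unit circle, $b(\zeta)\in[a,1]$, so $|\Psi|\le1$.

On the circle $|\zeta|=e^{-t}$, the identity $1-b=(1-a)(1+\zeta)^2/(4\zeta)$ gives $s\le\cosh t$. Also $|b|\le(a+|1-\zeta|^2)\cosh t$. As $na\le1$, we obtain $|\Psi|\le8e^\ell\cosh^nt$ on that circle.

Now $b(e^{-t_0})=0$ for $t_0=2\operatorname{artanh}\sqrt a\le2\sqrt a\,(1+a)$. For every $t>0$,
$$|\Psi(e^{-t_0})|\le72\exp\Big(t_0\,\frac{\ell+n\log\cosh t}t\Big).$$
For $t\ge t_0$, this follows from Hadamard's three-circles theorem. For $t<t_0$, it follows from the bound on the circle $|\zeta|=e^{-t_0}$, because $\cosh^nt_0=\big(\frac{1+a}{1-a}\big)^n\le9$.

Taking the infimum over $t$ gives $|\Psi(e^{-t_0})|\le72e^{t_0d}\le72e^{\xi+2}$. Finally, $\sqrt n\,t_0\le3$ implies $|h_0|\le16|\Psi(e^{-t_0})|$. □

### C.4 Lower bound

*Two close mixtures.* Embed $\mathbb R^{n+1}$ in $C([a,1])\times\mathbb R^{n+1}$ by $h\mapsto(\mathcal B_n[h],h)$. Equip the product with the larger of the supremum norm and $\|h\|_{L^2(\mu)}/\sqrt m$. By Lemma C.1 and the Hahn–Banach and Riesz theorems, there are a signed measure ν on $[a,1]$ and a vector $\Delta$ such that
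$$\delta_0=\int\mathrm{Bin}(n,b)\,\nu(db)+\Delta,\qquad|\nu|([a,1])+\sqrt m\,\|\Delta\|_*\le C_0e^\xi,$$
where $\|\Delta\|_*^2=\sum_r\Delta_r^2/\mu_r$.

Let $\bar\Delta=\sum_r\Delta_r$, so that $|\bar\Delta|\le\|\Delta\|_*$. Replace ν by $\nu+\bar\Delta\Pi_*$ and Δ by $\Delta-\bar\Delta\mu$. The identity is preserved, and ν now has total mass one. Both $|\nu|([a,1])$ and $\sqrt m\|\Delta\|_*$ remain at most $C_0e^\xi$.

For a small constant $c_0\le\frac12$, put $\varpi=c_0e^{-\xi}/C_0$ and define the probability measures
$$\Pi_0=\varpi\nu_++\big(1-\varpi\nu_+([a,1])\big)\Pi_*,\qquad\Pi_1=\Pi_0+\varpi(\delta_0-\nu).$$
Their binomial mixtures differ by $\varpi\Delta$, and the mixture under $\Pi_0$ is at least $\mu/2$. The $\chi^2$-divergence between the mixtures is therefore at most $2c_0^2/m$.

*The models.* Choose a set $B$ with $P_j(B)=\frac12$, and let $0<\tau<\frac12$. Each block has a type $b\in\{0\}\cup[a,1]$, and each run is a hit or a miss. A hit has likelihood 1. A miss has likelihood $2\tau$ if $\Theta_j\in B$, and τ otherwise.

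- **Type $b=0$.** There are no hits. The posterior gives mass $\frac23$ to $B$, so the displacement is a constant $D_0>0$ that does not depend on τ. The density ratio is at most $\frac43\le\kappa$.
- **Type $b\ge a$.** A hit has probability $b$ on $B$ and $b_\tau\ge b$ off $B$, where $(1-b_\tau)(1-\tau)=(1-b)(1-2\tau)$. Then $\mathbb E[\mathcal L\mid\Theta_j]$ is constant, so the displacement is zero. The density ratio is at most $1/b\le\kappa$.

Thus $\Pi_0$ gives $\mathscr D_j=0$ and $\Pi_1$ gives $\mathscr D_j=\varpi D_0$, both within $\mathcal M_\kappa$.

The data are equivalent to the values of $\Theta_j$ and the hit indicators. As $\tau\to0$, we have $b_\tau\to b$ uniformly. The laws of the data therefore converge in total variation to laws under which the number of hits in a block is sufficient and follows the binomial mixtures above. Take $c_0$ small and then τ small. Le Cam's bound and Lemma A.2 give $\rho_{\rm disp}\ge\varpi D_0=c\,e^{-\xi}$.

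The last assertion of Proposition 3.4 follows from the two bounds and (3.4). □
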